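\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\|#1\|_{1,\infty}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Integer plateaus of a convex model for non-negative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For normalized noise free data $X$, the least $l_{1,\infty}$ norm of a non-negative $T$ with $XT=X$ is an integer, the number of endmembers. We ask what remains of this integrality when each column may be reproduced with an error $\eps$, and answer with no assumption on $X$. Let $L(\eps)$ be the optimal value and $\Delta=L(\eps)-L(3\eps)$. We show that $L(\eps)$ is within $4\Delta$ of an integer, so the value can level off only at integer heights. If $\Delta$ is below an absolute constant, the minimizer can be rounded to exactly that many endmembers, each an average of data columns, with error $(2+O(\sqrt\Delta))\eps$. The factor $2$ is optimal, and every smaller dictionary has error above $\eps/\Delta$. For arbitrary $\Delta$, the integrality gap at a constant multiple of $\eps$ is additive and of size $O(\Delta+\Delta^4)$. None of the constants depends on the dimension, the norm, the conditioning, or the number of columns or endmembers.
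\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{elf-dictionary} models are a standard tool for non-negative matrix factorization (NMF) and for detecting the endmembers of a hyperspectral image. Their guarantees share a weakness. They assume that the data is a small perturbation of well separated endmembers and their mixtures, which a user who holds only the data does not know. In practice one varies a parameter and trusts an answer that persists. In this work we show that for the $l_{1,\infty}$ model of Esser, M\"oller, Osher, Sapiro and Xin \cite{EMOSX}, with a tolerance on each column, this practice is sound on every data set. The optimal value can persist only near an integer. When it does, the data has that many well separated endmembers, and they can be computed from the minimizer.

The rest of the introduction states the question and the results and compares them with earlier work. Section \ref{sec:model} collects the basic properties of the model. Section \ref{sec:int} proves that plateaus have integer heights, and Section \ref{sec:round} extracts the endmembers. Section \ref{sec:ex} gives examples that mark the limits of these results. Section \ref{sec:ext} extends the rounding to tolerances where there is no plateau. Two longer proofs are in the appendix.

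\subsection{The question and its geometric meaning}
Let $X\in\R^{m\times d}$ have columns $X_j$ and let $\|\cdot\|$ be any norm on $\R^m$. We call a matrix \emph{stochastic} if it is non-negative and its columns sum to one. Write
\[
\nn{T}=\sum_i\max_j|T_{i,j}|,\quad \err(T)=\max_j\|XT_j-X_j\|,
\]
and define
\begin{equation}\label{eq:L}
L(\eps)=\min\{\nn{T}: T\text{ stochastic},\ \err(T)\le\eps\}.
\end{equation}
Geometrically, each data point is given a budget, and every point has to be approximately an average of the data with weights inside these budgets. Then $L(\eps)$ is the least total budget.

The quantity one would like to know is an integer. By a \emph{dictionary} we mean a matrix $A=XB$ with $B$ stochastic, so that its columns, the endmembers, are averages of data columns. Its \emph{error} is the largest distance from a column of $X$ to the convex hull of the columns of $A$. Let $N(\eps)$ be the least number of columns in a dictionary of error at most $\eps$. We will see that $L\le N$.

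A vertex of the convex hull of the data can be reproduced exactly only by copies of itself. Hence $L(0)=N(0)$ is the number of vertices, which is the exact relaxation lemma of \cite{EMOSX}. For $\eps>0$ the value is fractional. Two points at distance one, for example, have $L(\eps)=2-2\eps$ for $\eps\le1/2$. Plotted against $\log\eps$, this curve has plateaus at heights $2$ and $1$, and data with structure at many scales has many plateaus. Can there be a plateau at height $5.5$? And does a plateau at height $6$ mean that six endmembers exist?

\subsection{Results and approach}
We measure flatness at $\eps>0$ by the \emph{drop}
\[
\Delta=\Delta(\eps)=L(\eps)-L(3\eps).
\]
The following statements hold for every $X$ and every norm.

First, $L(\eps)$ is within $4\Delta$ of an integer $k$ (Corollary \ref{cor:int}).

Second, if $\Delta\le10^{-4}$, then the convex model determines the integer count exactly over a long range of tolerances:
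\begin{equation}\label{eq:exact}
N(t)=k\quad\text{for}\quad\frac{2\eps}{1-18\sqrt\Delta}\le t\le\frac{\eps}{\Delta}
\end{equation}
(Theorem \ref{thm:round}). The factor $2$ cannot be lowered. Moreover, plateaus correspond to well separated dictionaries in both directions (Theorem \ref{thm:sep}).

Third, whatever the size of the drop,
\begin{equation}\label{eq:add}
|N(240\eps)-L(\eps)|\le C(\Delta+\Delta^4)
\end{equation}
with an absolute constant $C$ (Theorem \ref{thm:add}). We have not tried to optimize the numerical constants or the exponent $4$.

The proofs use the fact that the data is its own dictionary. The matrix $T$ is then the transition matrix of a Markov chain on the columns, and $T^3$ is a competitor in (\ref{eq:L}) at tolerance $3\eps$. On a plateau, cubing $T$ must therefore nearly preserve its $l_{1,\infty}$ norm. We show that a stochastic matrix with this property is close to a union of blocks, each with total budget one.

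\subsection{Related work}
\subsubsection{Separable NMF}
The stability lemma of \cite{EMOSX} concerns distinct columns in the limit of vanishing noise, and Fu and Ma \cite{FM} gave a quantitative version without duplicates. Following Arora et al.\ \cite{AGKM} and Bittorf et al.\ \cite{BRRT}, closely related linear programs were analyzed by Gillis \cite{G13}, Gillis and Luce \cite{GL14} and Mizutani \cite{Miz}; see \cite{GL18} for their equivalence with the $l_{1,\infty}$ model. When near duplicates are allowed, the guarantees in \cite{G13,GL14,Miz} take $k$ as an input, require noise of order at most $1/k$ times the separation, and lose a factor of order $k$ in the error. Pan et al.\ \cite{PLNG} treat data with several columns near each endmember, and Bhattacharyya, Kannan and Kumar \cite{BKK} determine the number of vertices of a latent polytope.

All of these works assume a model for the data and deduce that an algorithm succeeds. We go in the opposite direction, deducing the structure of the data from the optimal value, and the error of our rounding does not grow with $k$.

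Dictionaries of the form $XB$ are those of archetypal analysis \cite{CB}. Blum, Har-Peled and Raichel \cite{BHR} approximate $N(\eps)$ on arbitrary data, within multiplicative factors that grow with the dimension or with the ratio of the diameter to $\eps$. We know of no earlier integrality statement for $L(\eps)$, or additive bound like (\ref{eq:add}), for arbitrary data.

\subsubsection{Stochastic matrices}
For stochastic $T$, the number $\nn{T}$ is the max-Doeblin coefficient \cite{MS}, and its logarithm is the maximal leakage \cite{IWK}. Its monotonicity under products and its description as a maximal trace can be found in \cite{MS}. If $\nn{T}<2$, then $T$ is a strict contraction in total variation \cite{DSK}. Above $2$ there is in general no such contraction. Theorem \ref{thm:prod} shows that three factors nevertheless force a strict decrease of the norm at every non-integer level.

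Several of our tools are borrowed. The rescaling in Section \ref{sec:int} is the one used for maximal correlation \cite{Wit}. Lemma \ref{lem:regen} is the splitting argument for Doeblin minorization \cite{Num}. The greedy grouping follows a pattern from facility location \cite{STA}. Lemma \ref{lem:sample} is in the spirit of the small sets of Kendall and Montana \cite{KM} and the path counting of Gowers \cite{Gow}.

\section{The convex count of endmembers}\label{sec:model}
\subsection{Normalization}
The extended model of \cite{EMOSX} bounds the residual of each column separately, in such a way that the reconstructed columns stay nearly normalized. There the columns have unit $l_2$ norm. We use unit $l_1$ norm, as in \cite{AGKM,G13}. For non-negative $X$ and $T$, the reconstruction $XT$ is then normalized exactly when $T$ is stochastic. Thus (\ref{eq:L}) is the counterpart of that model for this normalization, without its weighted $l_1$ and outlier terms. Once $T$ is required to be stochastic, $X$ may be any real matrix.

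\subsection{Composition of representations}
Let $U$ and $V$ be stochastic. The entry $(UV)_{i,j}$ is at most $\max_lU_{i,l}$, and also at most $\sum_lU_{i,l}\max_{j'}V_{l,j'}$. Summing over $i$ gives
\begin{equation}\label{eq:mono}
1\le\nn{UV}\le\min(\nn{U},\nn{V}).
\end{equation}
If a dictionary $XB$ with $k$ columns has error at most $\eps$, there is a stochastic abundance matrix $S$ with $\err(BS)\le\eps$. Since $\nn{BS}\le\nn{S}\le k$, we get $L(\eps)\le N(\eps)$.

For square $U$ and $V$, the identity $XUV-X=(XU-X)V+(XV-X)$ gives $\err(UV)\le\err(U)+\err(V)$. In particular $\err(T^n)\le n\err(T)$. We define the \emph{defect} of $T$ as
\[
D=\nn{T}-\nn{T^3}.
\]
A minimizer of (\ref{eq:L}) satisfies $0\le D\le\Delta$.

Finally, $L$ is non-increasing, and it is convex because $\nn{\cdot}$ and $\err$ are convex. Hence
\begin{equation}\label{eq:conv}
N(t)\ge L(t)\ge L(\eps)-\frac{t-\eps}{2\eps}\Delta\quad\text{for }t\ge3\eps.
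\end{equation}

\subsection{From powers of $T$ to a dictionary}
Let $T$ and $B$ be stochastic with $\err(T)\le\eps$, and let $0<c\le1$. We say that a probability vector $\mu$ \emph{contains a share $c$ of $B$} if $Bh\le\mu$ entrywise for some $h\ge0$ with $\sum_ah_a\ge c$. After scaling $h$ down we then have $X\mu=cw+(1-c)x$, where $w$ lies in the convex hull of the dictionary $XB$ and $x$ lies in that of the data.

Let $r$ be the error of $XB$. The distance to a convex set is a convex function, so $X\mu$ is within $(1-c)r$ of the hull of $XB$. If $\mu$ is the $j$th column of one of $T,\dots,T^n$, then $X_j$ is within $n\eps+(1-c)r$ of this hull. If there is such a $\mu$ for every $j$, then $r\le n\eps+(1-c)r$. This proves the lemma on which both of our roundings rest.

\begin{lemma}\label{lem:regen}
Suppose that for every $j$, the $j$th column of one of $T,\dots,T^n$ contains a share $c$ of $B$. Then the dictionary $XB$ has error at most $n\eps/c$.
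\end{lemma}

\section{The connection between $l_{1,\infty}$ and the integers}\label{sec:int}
\subsection{Products of stochastic matrices}
Let $q$ be an integer, $0\le\theta<1$ and $n\ge2$. Consider stochastic $d\times d$ matrices $T^{(1)},\dots,T^{(n)}$ of $l_{1,\infty}$ norm at most $q+\theta$, and their product $P=T^{(n)}\cdots T^{(1)}$.

We first bound $\tr P$. Taking a convex combination of a factor with the matrix whose entries all equal $1/d$ does not increase its norm. By continuity we may therefore assume that all entries are positive. Then $P\mu^0=\mu^0$ for a positive vector $\mu^0$. Put $\mu^s=T^{(s)}\mu^{s-1}$, so that $\mu^n=\mu^0$, and
\[
M^{(s)}=\diag(\mu^s)^{-1/2}\,T^{(s)}\diag(\mu^{s-1})^{1/2}.
\]
The product $M^{(n)}\cdots M^{(1)}$ is similar to $P$.

Fix $s$ and write $M,T,\mu,\mu'$ for $M^{(s)},T^{(s)},\mu^{s-1},\mu^s$. By the Cauchy--Schwarz inequality, every vector $v$ satisfies
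\[
(Mv)_i^2=\frac1{\mu'_i}\Big(\sum_jT_{i,j}\sqrt{\mu_j}\,v_j\Big)^2\le\sum_jT_{i,j}v_j^2 .
\]
Summing over $i$ shows that the singular values $\sigma_i$ of $M$ are at most one. Also
\[
\sum_i\sigma_i^2=\sum_i\frac1{\mu'_i}\sum_jT_{i,j}^2\mu_j\le\sum_i\max_jT_{i,j}\le q+\theta .
\]
The convex function $\sum_it_i^{n/2}$ attains its maximum over $\{t\in[0,1]^d:\sum_it_i\le q+\theta\}$ at a vertex. A vertex has at most $q$ coordinates equal to one and at most one other non-zero coordinate, which equals $\theta$. Hence $\sum_i\sigma_i^n\le q+\theta^{n/2}$. H\"older's inequality for Schatten norms \cite{Sim} states that
\[
|\tr(M^{(n)}\cdots M^{(1)})|\le\prod_{s=1}^n\Big(\sum_i\sigma_i(M^{(s)})^n\Big)^{1/n},
\]
and so $\tr P\le q+\theta^{n/2}$.

To pass from the trace to the norm, let the $i$th column of $E$ be the unit vector at a position where the $i$th row of $P$ is largest. Then $\nn{P}=\tr(PE)$. By (\ref{eq:mono}) the trace bound applies with $T^{(1)}E$ in place of $T^{(1)}$, and we obtain the following inequality.

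\begin{thm}\label{thm:prod}
If $n\ge2$ stochastic $d\times d$ matrices each have $l_{1,\infty}$ norm at most $q+\theta$, with $q$ an integer and $0\le\theta<1$, then their product has $l_{1,\infty}$ norm at most $q+\theta^{n/2}$.
\end{thm}

Three factors are needed for a strict decrease. The $3\times3$ matrix with zero diagonal and all other entries $1/2$ has $\nn{T}=\nn{T^2}=3/2$.

\subsection{Heights of the plateaus}
Apply the theorem to the powers of a minimizer of (\ref{eq:L}), where $L(\eps)=q+\theta$. For $n=3$ it gives
\[
\Delta\ge\theta(1-\sqrt\theta)\ge\tfrac12\theta(1-\theta)\ge\tfrac14\min(\theta,1-\theta).
\]

\begin{cor}\label{cor:int}
If $L(\eps)=q+\theta$ as above, then $L(n\eps)\le q+\theta^{n/2}$ for every integer $n\ge2$. In particular $L(\eps)$ is within $4\Delta$ of an integer.
\end{cor}

For example, $L(\eps)=5.5$ forces $L(3\eps)<5.36$. The linear dependence on $\Delta$ is best possible, since for two points and small $\eps$ the distance to the nearest integer is $\Delta/2$.

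\section{Endmembers from a plateau}\label{sec:round}
\subsection{Grouping the rows}
A value near $k$ does not mean that $T$ has $k$ large rows, because the budget of one endmember may be spread over any number of similar columns. We have to find these groups.

Fix a stochastic $T$ with defect $D$. Let $y_i=\max_jT_{i,j}$ and $\Omega=\{i:y_i>0\}$. We regard $y$ as a measure of total mass $\nn{T}$, and write $y(R)=\sum_{i\in R}y_i$ and $\int_Rf=\sum_{i\in R}y_if(i)$. The default domain is $\Omega$. For any $j$ and for $i\in\Omega$ put
\[
p_n(j,i)=(T^n)_{i,j}/y_i,\qquad p=p_1 .
\]
These are the transition densities of the Markov chain that moves from $j$ to $i$ with probability $T_{i,j}$. They satisfy $0\le p_n\le1$, $\int p_n(j,\cdot)=1$ and
\[
p_{n+n'}(j,z)=\int p_n(j,\cdot)\,p_{n'}(\cdot,z).
\]

\begin{lemma}\label{lem:group}
There are a function $\gamma\ge0$ with $\int\gamma\le4D$, a partition $\Omega=Z_0\cup Z_1\cup\dots\cup Z_k$ with $k\ge0$, indices $z_a\in Z_a$ and disjoint sets $I_a\subseteq\Omega$, for $1\le a\le k$, such that
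\begin{enumerate}
\item[(a)] $y(Z_0)\le80D$;
\item[(b)] $|p_2(j,z)-p_2(j,z_a)|\le17\gamma(z)$ for all $j$ and $z\in Z_a$;
\item[(c)] $p_2(i,z)\ge2/5$ for $i\in I_a$ and $z\in Z_a$;
\item[(d)] $y(I_a)\ge1/2$ and $\int\big|1-\sum_{a=1}^ky(Z_a)1_{I_a}\big|\le97D$.
\end{enumerate}
They can be computed from $T$ in $O(d^3)$ operations.
\end{lemma}

The construction and proof are in the appendix. Restricting the integral in (d) to the sets $I_a$ gives $\sum_{a\ge1}|1-y(Z_a)|\le194D$. Together with (a) this yields
\begin{equation}\label{eq:count}
\big|k-\nn{T}\big|\le274D .
\end{equation}

\subsection{Averaging the groups}
Suppose $0<D\le10^{-4}$. By (\ref{eq:count}), $k$ is the integer nearest to $\nn{T}$. Put $\tau=8\sqrt D$ and $\Gamma_a=\int_{Z_a}\gamma$, and trim each group to
\[
Z_a'=\{z\in Z_a:\ \tau\,y(Z_a)\gamma(z)\le\Gamma_a\}.
\]
Markov's inequality gives $y(Z_a')\ge(1-\tau)y(Z_a)$. Let the column $B_a$ be the restriction of $y$ to $Z'_a$, scaled to sum to one.

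Fix $j$ and let $h_a=y(Z_a')\min_{z\in Z_a'}p_2(j,z)$. The groups are disjoint, so $Bh$ is entrywise at most the $j$th column of $T^2$. Using (b) twice,
\begin{align*}
y(Z_a)\min_{z\in Z'_a}p_2(j,z)&\ge y(Z_a)p_2(j,z_a)-17\Gamma_a/\tau\\
&\ge\int_{Z_a}p_2(j,\cdot)-17\Gamma_a(1+1/\tau).
\end{align*}
We sum over $a$, using (a) and $\sum_a\Gamma_a\le4D$, and find
\begin{align*}
\sum_ah_a&\ge(1-\tau)\big(1-80D-68D(1+1/\tau)\big)\\
&\ge1-16.5\sqrt D-148D\ \ge\ 1-18\sqrt D .
\end{align*}
If $D=0$, then $\gamma=0$ and $Z_0$ is empty, and the choice $Z'_a=Z_a$ gives $\sum_ah_a=1$. In both cases Lemma \ref{lem:regen} applies with $n=2$ and $c=1-18\sqrt D$.

If $T$ is a minimizer of (\ref{eq:L}) and $\Delta\le10^{-4}$, there is a matching lower bound. For $3\eps\le t\le\eps/\Delta$, Corollary \ref{cor:int} and (\ref{eq:conv}) give $N(t)\ge k-4\Delta-\frac12>k-1$, and $N$ is non-increasing. We summarize these facts.

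\begin{thm}\label{thm:round}
Let $T$ be stochastic with $\err(T)\le\eps$ and defect $D\le10^{-4}$, and let $k$ be the integer nearest to $\nn{T}$. In $O(d^3)$ operations one can compute a stochastic $B$ with $k$ columns of disjoint supports such that $XB$ has error at most
\[
\frac{2\eps}{1-18\sqrt D}\le2.5\,\eps .
\]
If $\Delta\le10^{-4}$, then (\ref{eq:exact}) holds with $k$ the integer nearest to $L(\eps)$.
\end{thm}

The first statement does not require $T$ to be optimal. Its hypothesis can be checked on the output of any solver by cubing a matrix.

The theorem also shows that $L$ reaches the next lower integer, where Corollary \ref{cor:int} only shows that it comes close. Let $L(\eps)=q+\theta$ and $n=\lceil19/(1-\theta)\rceil$, so that $L(n\eps)<q+10^{-4}$. If $L(3n\eps)$ were larger than $q$, we would have $\Delta(n\eps)<10^{-4}$, and (\ref{eq:exact}) would give $L(3n\eps)\le N(3n\eps)=q$, a contradiction.

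\begin{cor}
If $L(\eps)=q+\theta$ with $q$ an integer and $0\le\theta<1$, then $L\big(60\eps/(1-\theta)\big)\le q$.
\end{cor}

The two point example shows that the order $1/(1-\theta)$ is necessary.

\subsection{Plateaus and separation}
We now identify the data sets that have a plateau. Let $A=XB$ be a dictionary with $k\ge2$ columns and error at most $r$, and let $S$ be stochastic with $\|AS_j-X_j\|\le r$ for all $j$. Let $\alpha_a$ be the distance from $A_a$ to the convex hull of the other columns of $A$, and put
\[
\kappa(A)=\sum_a1/\alpha_a\in(0,\infty].
\]

The lower bound on $L$ is a short form of the usual robustness argument \cite{G13,GL14}. Suppose $\kappa(A)<\infty$. By separation there is an affine function $u_a$ with Lipschitz constant $1/\alpha_a$ such that $u_a(A_a)=1$ and $u_a(A_b)\le0$ for $b\ne a$. Then $u_a(X_i)\le S_{a,i}+r/\alpha_a$. If $T$ is stochastic with $\err(T)\le t$ and row maxima $y_i$, the point $XTB_a$ is within $t$ of $A_a$, so
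\[
1-\frac t{\alpha_a}\le\sum_i(TB_a)_i\,u_a(X_i)\le\sum_iy_iS_{a,i}+\frac r{\alpha_a}.
\]
Summing over $a$ gives
\begin{equation}\label{eq:low}
L(t)\ge k-(t+r)\kappa(A).
\end{equation}

For an upper bound, with no condition on $\kappa(A)$, let $t>0$ and $\eta_a=\min(1/2,t/\alpha_a)$. Let the $a$th column of the stochastic $k\times k$ matrix $G$ put weight $1-\eta_a$ on $a$, and spread weight $\eta_a$ according to the point nearest to $A_a$ in the hull of the other columns. Then $\|AG_a-A_a\|\le t$, so $\err(BGS)\le r+t$. Each row of $G$ is largest on the diagonal. By (\ref{eq:mono}),
\begin{equation}\label{eq:up}
L(r+t)\le k-\sum_a\min(1/2,\,t/\alpha_a).
\end{equation}

Taking $r=\eps$ and $t=3\eps$ in (\ref{eq:low}), and using $L(\eps)\le k$, gives $\Delta\le4\eps\kappa(A)$. For the dictionary of Theorem \ref{thm:round}, take $r=3\eps$ and $t=\eps$ in (\ref{eq:up}). By Corollary \ref{cor:int} and (\ref{eq:conv}), the sum there is at most $k-L(4\eps)\le5.5\Delta<1/2$, so it equals $\eps\kappa(A)$. Thus the drop measures the separation from both sides.

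\begin{thm}\label{thm:sep}
If a dictionary $A$ with at least two columns has error at most $\eps$, then $\Delta\le4\eps\kappa(A)$. Conversely, if $\Delta\le10^{-4}$ and the integer nearest to $L(\eps)$ is at least $2$, the dictionary $A$ obtained from a minimizer of (\ref{eq:L}) has error at most $2.5\eps$ and satisfies $\eps\kappa(A)\le6\Delta$.
\end{thm}

\section{Examples}\label{sec:ex}
The examples below use the Euclidean norm. Any finite set in a Euclidean space is similar to a subset of a probability simplex, so each of them can be realized by non-negative normalized data.

\subsection{The Frobenius fidelity term}
The basic model of \cite{EMOSX} measures the residual in the Frobenius norm. With the constraint $\|XT-X\|_F\le\eps$ in (\ref{eq:L}), plateaus occur at non-integer heights.

Fix $0<\theta<1$ and take the points $1$ and $-1$ on the line, together with $n$ copies each of $\theta$ and $-\theta$. Reproduce all positive points as $\theta$ and all negative points as $-\theta$, using weights $(1\pm\theta)/2$ on the two endpoints. This has norm $1+\theta$ and residual at most $\sqrt2$.

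Conversely, suppose the residual is at most $\eps$, and pair the copies of $\theta$ with those of $-\theta$. Some pair $j,j'$ has squared errors summing to at most $\eps^2/n$, so $XT_j-XT_{j'}\ge2\theta-\eps\sqrt{2/n}$. Since all data lies in $[-1,1]$,
\[
\nn{T}\ge1+\tfrac12\|T_j-T_{j'}\|_1\ge1+\theta-\eps/\sqrt{2n}.
\]
For large $n$ this is an arbitrarily long and flat plateau at height $1+\theta$.

\subsection{Coefficients of both signs}
Non-negativity is needed as well. Let $X$ consist of the vertices of a regular pentagon, and allow any real $T$ whose columns sum to one. At $\eps=0$ we may average a minimizer over the symmetries of the pentagon, so that its entries take values $t_0,t_1,t_2$ according to cyclic distance. The constraints are then
\[
t_0+2t_1+2t_2=1=t_0+2t_1\cos\tfrac{2\pi}5+2t_2\cos\tfrac{4\pi}5,
\]
or equivalently $t_2=-\frac{3-\sqrt5}2t_1$ and $t_0+(\sqrt5-1)t_1=1$. The norm $5\max_s|t_s|$ is least at $t_0=t_1=1/\sqrt5$, where it equals $\sqrt5$. By compactness the optimal value tends to $\sqrt5$ as $\eps\to0$, so there is an infinitely long plateau at this height.

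\subsection{The factor two and the need for averaging}
Let $n\ge4$ be even and split $\{1,\dots,n\}$ into pairs $\{j,j'\}$. Let $e_b$ be the unit vectors of $\R^n$ and $\bar e$ their mean. With $\beta=1-n^{-1}+n^{-2}$, define the strictly positive probability vectors
\[
v_j=\beta\bar e+n^{-1}e_j-n^{-2}e_{j'} .
\]
The data consists of $n$ lower points $(0,Me_b)$ and $n$ upper points $(n,Mv_j)$, where $M$ is large. Since $\sum_iv_i=n\bar e$,
\[
v_j=\frac1n\sum_{i\ne j'}v_i+\frac1{n^3}\bar e+\Big(\frac1n-\frac1{n^3}\Big)e_j .
\]
Represent each upper point with these weights and each lower point by itself. The only error is one unit in the first coordinate, and the norm is $n+1$. Thus $L(1)\le n+1$.

Now let $M\to\infty$. Any limit of stochastic matrices of error at most $t$ reproduces the vectors $e_b$ and $v_j$ exactly, and the first coordinate within $t$. It must represent each lower point by itself, and put weight at least $1-t/n$ on upper points when representing an upper point. Hence for large $M$ we have $L(3)\ge n+1-4/n$. This is a plateau at $\eps=1$ with $k=n+1$ and $\Delta\le4/n$.

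Suppose that for arbitrarily large $M$ there is a dictionary with $n+1$ columns and error at most $t<n$, and take a limit of the matrices $B$ and $S$. Then $n$ of the endmembers are the lower points. Let $\bar v$ be the average of the $v_i$, weighted as in the remaining endmember. Each upper point is represented with weight at least $1-t/n$ on upper points, all of it through this endmember, so
\begin{equation}\label{eq:dom}
v_j\ge(1-t/n)\bar v\quad\text{entrywise, for all }j.
\end{equation}
In each coordinate the least value among the $v_j$ is $\beta/n-n^{-2}$. Summing over the coordinates gives $\beta-1/n\ge1-t/n$, that is, $t\ge2-1/n$. Therefore the factor $2$ in (\ref{eq:exact}) cannot be lowered, however small $\Delta$ is.

If the endmembers are required to be columns of $X$, then $\bar v=v_i$ for some $i$. Coordinate $i$ of (\ref{eq:dom}) with $j=i'$ then gives $t\ge n/2$. So on a plateau, averaging gives error about $2\eps$, while every selection of $k$ columns may have error of order $k\eps$. This supports the choice made in \cite{EMOSX} to let the final dictionary move off the data.

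\section{An extension to arbitrary drop}\label{sec:ext}
When $D$ is not small, Lemma \ref{lem:group} still accounts for all but $O(D)$ of the budget. The remainder is handled by the next lemma, which is proved in the appendix. For $R\subseteq\Omega$, let $\omega_j(R)$ be the probability that the chain started at $j$ lies in $R$ at each of the times $1,2,3,4$.

\begin{lemma}\label{lem:sample}
If $y(R)\le\ell$ and $\ell\ge1$, there is a stochastic $B$ with at most $2^{14}\ell^4$ columns such that the $j$th column of $T^4$ contains a share $1/8$ of $B$ whenever $\omega_j(R)>1/2$.
\end{lemma}

Apply Lemma \ref{lem:group} to a minimizer $T$ of (\ref{eq:L}). Keep the groups with $a\ge1$ and $y(Z_a)\ge1/2$, and for each of them let $B_a$ be the restriction of $y$ to $Z_a$, scaled to sum to one. By (c), the $i$th column of $T^2$ is at least $B_a/5$ for $i\in I_a$. Let $R$ be the complement in $\Omega$ of the sets $I_a$ of the kept groups. The integrand in (d) is at least $1/2$ on $R$, so $y(R)\le194D$.

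If $\omega_j(R)\le1/2$, then at some time $1\le n\le4$ the chain is outside $R$ with probability at least $1/8$. The $j$th column of $T^{n+2}$ then contains a share $1/40$ of $B$. If $y(R)\le1/2$, this covers every $j$, because $\omega_j(R)\le y(R)$. Otherwise we append to $B$ the columns given by Lemma \ref{lem:sample} with $\ell=388D>1$, which cover the remaining $j$.

Lemma \ref{lem:regen} now applies with $n=6$ and $c=1/40$. Counting the columns with (\ref{eq:count}) and $D\le\Delta$, and using (\ref{eq:conv}) for the lower bound, we arrive at (\ref{eq:add}).

\begin{thm}\label{thm:add}
For every $X$, every norm and every $\eps>0$,
\[
-120\Delta\le N(240\eps)-L(\eps)\le274\Delta+2^{14}(388\Delta)^4 .
\]
\end{thm}

\section{Future research}
We have shown that the integrality of the $l_{1,\infty}$ model persists for arbitrary data, with an error controlled by the local drop of its value and nothing else. Three questions are left open.

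The first is the sharp form of Theorem \ref{thm:prod} for three factors. A chain with $q$ absorbing states and one more state, which it leaves with probability $1-\theta$, has $\nn{T}=q+\theta$ and $\nn{T^3}=q+\theta^3$. We expect that $\theta^{3/2}$ can be replaced by $\theta^3$, but have not proved it. This would be a directed and weighted analogue of Chase's theorem \cite{Cha} that disjoint cliques maximize the number of triangles in a graph of given order and maximum degree.

The second is the correct exponent of $\Delta$ in Theorem \ref{thm:add} for large drops. The third is whether the constants remain absolute under the $l_2$ normalization of \cite{EMOSX}, where $T$ is not stochastic and (\ref{eq:mono}) is not available.

\appendix
\section*{Proof of Lemma \ref{lem:group}}
\begin{proof}
For $z\in\Omega$ put $f_z=p(\cdot,z)$, $g_z=p_2(\cdot,z)$ and
\begin{gather*}
\delta(z)=1-\max_jp_3(j,z),\qquad\nu(z)=\int g_z(1-g_z),\\
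\rho_1(z)=\int f_z,\qquad\rho_2(z)=\int g_z .
\end{gather*}
Then $\int\delta=D$ and $\int\rho_1=\int\rho_2=y(\Omega)$. If $j$ attains the maximum in $\delta(z)$, then
\[
1-\delta(z)=\int p_2(j,\cdot)f_z=\int p(j,\cdot)g_z .
\]
It follows that $\rho_s\ge1-\delta$ for $s=1,2$, and hence
\begin{equation}\label{eq:rho}
\int(\rho_s-1)_+=\int(1-\rho_s)_+\le D .
\end{equation}
With the same $j$, since $0\le p\le1$ and $0\le g_z\le1$,
\begin{align*}
\nu(z)&\le\int p(j,\cdot)(1-g_z)+\int(1-p(j,\cdot))g_z\\
&=\rho_2(z)-1+2\delta(z),
\end{align*}
so $\int\nu\le2D$. Define $\gamma=\delta+(\rho_1-1)_++\nu$ and $Z_0=\{z:\gamma(z)>1/20\}$. Then $\int\gamma\le4D$ and $y(Z_0)\le20\int_{Z_0}\gamma$, which gives (a).

For $z\in\Omega\setminus Z_0$ let $I(z)=\{i\in\Omega:g_z(i)\ge0.9\}$. Outside $I(z)$ we have $g_z\le10g_z(1-g_z)$, so
\begin{equation}\label{eq:out}
\int_{\Omega\setminus I(z)}g_z\le10\nu(z),
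\end{equation}
and $y(I(z))\ge1-\delta(z)-10\nu(z)\ge1/2$.

Go through $\Omega\setminus Z_0$ in order of increasing $\gamma$. If $I(z)$ meets one of the sets $I_a$ chosen so far, add $z$ to one such group $Z_a$. Otherwise open a new group containing $z$, with $z_a=z$ and $I_a=I(z)$. The sets $I_a$ are disjoint, and the procedure takes $O(d^3)$ operations.

Fix $z\in Z_a$ and write $w=z_a$, so that $\gamma(w)\le\gamma(z)\le1/20$. For $s,t\in[0,1]$ we have $|s-t|\le s+t-2st$. Thus for every $i$,
\begin{align*}
\int|p(i,\cdot)-f_z|&\le1+\rho_1(z)-2g_z(i)\\
&\le2(1-g_z(i))+\gamma(z),
\end{align*}
and likewise for $w$. Let $\chi=\max_j|g_z(j)-g_w(j)|$. Since $\chi\le\int|f_z-f_w|$, the triangle inequality gives, for every $i$,
\begin{equation}\label{eq:chi}
\chi\le2(1-g_z(i))+2(1-g_w(i))+2\gamma(z).
\end{equation}
Choosing $i\in I(z)\cap I_a$ shows that $\chi\le1/2$. Hence $g_z\ge0.4$ on $I_a$, which is (c), and $g_w\ge0.4$ on $I(z)$. By the definition of $\nu$,
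\[
\int_{I_a}(1-g_z)\le\tfrac52\gamma(z),\qquad\int_{I_a}(1-g_w)\le\tfrac{10}9\gamma(z).
\]
Averaging (\ref{eq:chi}) over $I_a$, whose mass is at least $1/2$, gives $\chi\le(10+\frac{40}9+2)\gamma(z)\le17\gamma(z)$. This is (b).

On $I(z)\setminus I_a$ we have $0.4\le g_w<0.9$, so $g_w(1-g_w)\ge0.09$, and this set has mass at most $\frac{100}9\gamma(z)$. Together with (\ref{eq:out}) this gives
\[
\int|g_z-1_{I_a}|\le\big(\tfrac52+\tfrac{100}9+10\big)\gamma(z)\le24\gamma(z).
\]
Finally $\sum_zy_zg_z=1$ identically, so
\[
\int\Big|1-\sum_{a=1}^ky(Z_a)1_{I_a}\Big|\le\int_{Z_0}\rho_2+24\int_{\Omega\setminus Z_0}\gamma .
\]
By (\ref{eq:rho}), the first term on the right is at most $D+y(Z_0)\le D+20\int_{Z_0}\gamma$. The total is at most $D+24\cdot4D=97D$, which proves (d).
\end{proof}

\section*{Proof of Lemma \ref{lem:sample}}
\begin{proof}
We may assume that $\omega_j(R)>1/2$ for some $j$. All integrals are over $R$, the indices $i,u,v,z$ range over $R$, and double integrals are in $(u,v)$. Put $\tilde p_1=p$ and $\tilde p_{n+1}(j,z)=\int\tilde p_n(j,\cdot)p(\cdot,z)$. Then $\tilde p_n\le p_n$ and $\omega_j(R)=\int\tilde p_4(j,\cdot)$.

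Let $\lambda=2^{12}\ell^3$, and let $\lambda\hat y_i$ be independent Poisson variables with means $\lambda y_i$. For a fixed function $F$, the sum $\sum_i\hat y_iF(i)$ has mean $\int F$ and variance $\lambda^{-1}\int F^2$. In particular
\[
Q(u,v)=\sum_i\hat y_i\,p(u,i)p(i,v)
\]
has mean $\tilde p_2(u,v)$ and variance at most $\tilde p_2(u,v)/\lambda$. Call $(u,v)$ \emph{bad} if $Q>2\tilde p_2$ there, and \emph{good} otherwise. At a bad pair $\tilde p_2>0$ and $Q\le2(Q-\tilde p_2)^2/\tilde p_2$. So the numbers $\beta_i=\iint_{\text{bad}}p(u,i)p(i,v)$ satisfy
\begin{equation}\label{eq:bad}
\mathbb E\sum_i\hat y_i\beta_i=\mathbb E\iint_{\text{bad}}Q\le2\ell^2/\lambda .
\end{equation}

Let $b_i(z)=\tilde p_2(i,z)$ if this is at least $1/(8\ell)$, and $b_i(z)=0$ otherwise. Put $\psi(i)=\int b_i$, which is not random and satisfies
\begin{equation}\label{eq:psi}
\int\tilde p_2(i,\cdot)-\tfrac18\le\psi(i)\le1 .
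\end{equation}
Put also $c_i(j)=(\tilde p_2(j,i)-8\ell\beta_i)_+$. Whenever $c_i(j)b_i(z)>0$,
\begin{align*}
c_i(j)b_i(z)&\le\tilde p_2(j,i)\tilde p_2(i,z)-\beta_i\\
&\le\iint_{\text{good}}p(j,u)p(u,i)p(i,v)p(v,z),
\end{align*}
because the same integral over all pairs is $\tilde p_2(j,i)\tilde p_2(i,z)$ and over the bad pairs is at most $\beta_i$. Multiplying by $\hat y_i$ and summing, and using $Q\le2\tilde p_2$ on good pairs, we get
\begin{equation}\label{eq:minor}
\sum_i\hat y_i\,c_i(j)b_i(z)\le2\tilde p_4(j,z)\le2p_4(j,z).
\end{equation}

For each $i$ with $\hat y_i\psi(i)>0$, let $B_i$ have entries $y_zb_i(z)/\psi(i)$ on $R$ and zero elsewhere. Given $j$, put $h_i=\frac12\hat y_ic_i(j)\psi(i)$. By (\ref{eq:minor}), $Bh$ is at most the $j$th column of $T^4$.

It remains to bound $\sum_ih_i$ for all $j$ at once. Let $\hat\Psi(u)=\sum_i\hat y_ip(u,i)\psi(i)$, let $\Psi(u)$ be its mean, and put
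\[
\mathcal E=\int|\hat\Psi-\Psi|+8\ell\sum_i\hat y_i\beta_i .
\]
By (\ref{eq:psi}), for every $j$,
\begin{align*}
2\sum_ih_i&\ge\int p(j,\cdot)\hat\Psi-8\ell\sum_i\hat y_i\beta_i\\
&\ge\int\tilde p_2(j,\cdot)\psi-\mathcal E\ \ge\ \omega_j(R)-\tfrac18-\mathcal E .
\end{align*}
Each $\hat\Psi(u)$ has variance at most $1/\lambda$, so (\ref{eq:bad}) gives $\mathbb E\,\mathcal E\le\ell/\sqrt\lambda+16\ell^3/\lambda<1/32$. The expected number of columns of $B$ is at most $\lambda\ell$. By Markov's inequality, with probability at least $1/2$ we have both $\mathcal E\le1/8$ and at most $4\lambda\ell=2^{14}\ell^4$ columns. For such an outcome, $\omega_j(R)>1/2$ implies $\sum_ih_i\ge1/8$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{EMOSX} E. Esser, M. M\"oller, S. Osher, G. Sapiro, and J. Xin, ``A convex model for non-negative matrix factorization and dimensionality reduction on physical space,'' arXiv:1102.0844, 2011.
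\bibitem{FM} X. Fu and W.-K. Ma, ``Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization,'' \emph{IEEE Signal Process. Lett.}, vol. 23, 2016.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, and A. Moitra, ``Computing a nonnegative matrix factorization -- provably,'' in \emph{Proc. STOC}, 2012.
\bibitem{BRRT} V. Bittorf, B. Recht, C. R\'e, and J. A. Tropp, ``Factoring nonnegative matrices with linear programs,'' in \emph{Proc. NIPS}, 2012.
\bibitem{G13} N. Gillis, ``Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 34, 2013.
\bibitem{GL14} N. Gillis and R. Luce, ``Robust near-separable nonnegative matrix factorization using linear optimization,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{Miz} T. Mizutani, ``Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability,'' arXiv:2109.02863, 2021.
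\bibitem{GL18} N. Gillis and R. Luce, ``A fast gradient method for nonnegative sparse regression with self dictionary,'' arXiv:1610.01349, 2016.
\bibitem{PLNG} J. Pan, V. Leplat, M. Ng, and N. Gillis, ``A provably-correct and robust convex model for smooth separable NMF,'' arXiv:2511.07109, 2025.
\bibitem{BKK} C. Bhattacharyya, R. Kannan, and A. Kumar, ``Finding $k$ in latent $k$-polytope,'' in \emph{Proc. ICML}, 2021.
\bibitem{CB} A. Cutler and L. Breiman, ``Archetypal analysis,'' \emph{Technometrics}, vol. 36, 1994.
\bibitem{BHR} A. Blum, S. Har-Peled, and B. Raichel, ``Sparse approximation via generating point sets,'' in \emph{Proc. SODA}, 2016.
\bibitem{MS} A. Makur and J. Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.
\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
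\bibitem{DSK} M. Diaz, L. Sankar, and P. Kairouz, ``On the contractivity of privacy mechanisms,'' arXiv:1801.06255, 2018.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.
\bibitem{Num} E. Nummelin, \emph{General Irreducible Markov Chains and Non-Negative Operators}, Cambridge University Press, 1984.
\bibitem{STA} D. B. Shmoys, \'E. Tardos, and K. Aardal, ``Approximation algorithms for facility location problems,'' in \emph{Proc. STOC}, 1997.
\bibitem{KM} W. S. Kendall and G. Montana, ``Small sets and Markov transition densities,'' \emph{Stochastic Process. Appl.}, vol. 99, 2002.
\bibitem{Gow} W. T. Gowers, ``A new proof of Szemer\'edi's theorem for arithmetic progressions of length four,'' \emph{Geom. Funct. Anal.}, vol. 8, 1998.
\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.
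\bibitem{Cha} Z. Chase, ``The maximum number of triangles in a graph of given maximum degree,'' \emph{Advances in Combinatorics}, 2020.
\end{thebibliography}

\end{document}
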